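\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}

\title{On the tolerance of a class of consensus systems\\ to unequal input gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents that run a consensus iteration and receive one broadcast
input, the sum of the derivatives of their costs. The costs have curvature
between $1$ and $\kappa$. When all agents apply the input with the same gain,
Liu, Wirth, Corless and Shorten proved global asymptotic stability on every
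ergodic network, for an interval of step sizes that does not depend on the
network. We determine how far the gains can differ before such a guarantee
fails. On row stochastic networks with $n\ge3$, no difference is tolerated. On
cut-balanced networks with fixed ratio $K>1$ and self-weights at least $1/2$,
the tolerated relative difference has exact order $nK^{-n/2}$. On doubly
stochastic networks with self-weights at least $a\in(0,1/2]$, and for fixed
$\kappa>1$, it equals
$\frac{2a}{1-a}\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\frac1n+O(n^{-2})$.
For two classes of agents with quadratic costs, where the class of lower
curvature has the higher gain, we find the doubly stochastic threshold exactly
for every $n$.
\end{abstract}

\section{Introduction}

The subject of this paper is the discrete-time system
\begin{equation}\label{eq:sys}
x(k+1)=P(k)x(k)-\mu\,g(x(k))\,b,\qquad g(x)=\sum_{i=1}^n f_i'(x_i).
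\end{equation}
Here $x(k)\in\R^n$ holds the values of $n$ agents, the matrices $P(k)$ are row
stochastic, $\mu>0$ is a step size, and $b_i>0$ is the constant gain with which
agent $i$ applies the broadcast signal $g$. The private costs $f_i$ are
differentiable and satisfy
\begin{equation}\label{eq:costs}
1\le\frac{f_i'(u)-f_i'(v)}{u-v}\le\kappa\qquad\text{for all }u\ne v .
\end{equation}
Let $y^*$ minimise $\sum_i f_i$ and let $e=[1\ \dots\ 1]^T$. Then $y^*e$ is a
fixed point of \eqref{eq:sys}, whatever the gains are.

Liu, Wirth, Corless and Shorten \cite{LWCS} treat the case $b=e$ and apply it to
a speed advisory system. They show that $y^*e$ is globally asymptotically stable
for $0<\mu<2/(\kappa n)$ and every strongly ergodic sequence $\{P(k)\}$. The
step size can therefore be chosen without knowing how fast the network mixes.
The reason is that an input along $e$ does not change the differences $x_i-x_j$,
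so that the system is a cascade of a consensus system and a scalar Lur'e system.

If $b$ is not a multiple of $e$, the cascade becomes a loop. Averaging changes
the broadcast signal, and the broadcast signal creates new disagreement. One
might hope that a small difference in the gains, or a small step size, makes
this loop harmless. Our aim is to find out when it does. We determine the
supremum $\eps^*$ of those $\eps$ for which stability on all ergodic networks of
a given class survives for all $b\in[1,1+\eps]^n$, all costs \eqref{eq:costs}
and all $0<\mu\le1/(\kappa e^Tb)$. With the other parameters fixed,
Theorem~\ref{t:main} gives the following answers.
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\hline
Class of matrices & Tolerance $\eps^*$\\
\hline
row stochastic ($n\ge3$) & $0$\\
cut-balanced with ratio $K>1$, $P_{ii}\ge1/2$ & $\Theta(nK^{-n/2})$\\
doubly stochastic, $P_{ii}\ge a$ ($0<a\le1/2$, $\kappa>1$) &
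$\frac{2a}{1-a}\,\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\,\frac1n+O(n^{-2})$\\
\hline
\end{tabular}
\end{center}
In each case the upper bound comes from an explicit example with exponentially
growing solutions. The first two examples exist at every step size in the stated
range. The third exists at every sufficiently small step size, and it meets our
sufficient condition exactly for each $n$. We also show that, at any step size,
gains that differ by $O(1/n)$ destabilise a suitable time-invariant ring when
$\kappa>1$.

\subsection{Comments on related literature}

\begin{itemize}
\item[(i)] \emph{Consensus with an input:} Algorithms of this type go back to
Knorn, Corless and Shorten \cite{KCS}. They allow the agents to respond
differently to the global term, and work with connected graphs and sufficiently
small gains. The closest result is that of \cite{LWCS}, which needs only
ergodicity but requires equal gains. Sufficient conditions for consensus under a
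perturbed common signal, in a different model, are given in \cite{BFK}. We know
of no earlier determination of the tolerance of \eqref{eq:sys} on any of the
three classes.

\item[(ii)] \emph{Optimisation:} Unequal step sizes have been studied for
gradient tracking. Nedi\'c, Olshevsky, Shi and Uribe \cite{NOSU} give sufficient
conditions for convergence that couple the spread of the step sizes with the
spectral gap of the network. Our conditions concern a different algorithm,
contain no mixing rate, and are matched by counterexamples.

\item[(iii)] \emph{Cut balance:} This notion is due to Hendrickx and Tsitsiklis
\cite{HT}. Lemma~\ref{l:L} adapts their geometrically weighted sums of sorted
values. An agent that oscillates between two others appears in their Example~1.
Chazelle \cite{Ch} gives a lower bound with exponent $\lfloor n/2\rfloor$ for
the total $1$-energy of bidirectional averaging. In those systems the diameter
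cannot grow. Theorems~\ref{t:row} and~\ref{t:cutunst} use unequal gains to turn
such internal motion into growth.

\item[(iv)] \emph{Other tools:} Invariants that bound the sum over every subset
in terms of its size were used for adversarial load balancing by Anshelevich,
Kempe and Kleinberg \cite{AKK}. Lemma~\ref{l:perm} is an invariant of this kind,
and we combine it with a standard small-gain argument. The schedule in
Theorem~\ref{t:two} is modelled on the classical countercurrent heat exchanger.
\end{itemize}

\section{Notation, Conventions and Preliminary Results}

\subsection{Notation}

Throughout, $n\ge2$. We write $e_1,\dots,e_n$ for the standard basis,
$E=\operatorname{span}\{e\}$, $e^\perp=\{x:e^Tx=0\}$, and $\rho(\cdot)$ for the
spectral radius. The entries of $x$ in increasing order are
$x_{(1)}\le\dots\le x_{(n)}$. Two measures of disagreement are used:
\[
V(x)=x_{(n)}-x_{(1)},\qquad
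\Gamma(x)=\sum_{i<j}|x_i-x_j|=\sum_{j=1}^n(2j-n-1)\,x_{(j)} .
\]
For a set $S$ of agents, $e_S$ is its indicator vector, $x[S]=e_S^Tx$, and
$P[S,S^c]=\sum_{i\in S,\,j\notin S}P_{ij}$. The three classes of matrices are
the following.
\begin{itemize}
\item $\cR$ is the set of all row stochastic matrices.
\item For $K>1$, $\cB_K$ is the set of $P\in\cR$ with all $P_{ii}\ge1/2$ and
$P[S,S^c]\le K\,P[S^c,S]$ for all $S$. The last condition holds, in particular,
if $P_{ij}\le KP_{ji}$ for all $i,j$.
\item For $0<a\le1/2$, $\cD_a$ is the set of doubly stochastic matrices with all
$P_{ii}\ge a$.
\end{itemize}

Let $\Phi(k,k_0)=P(k-1)\cdots P(k_0)$. We call $\{P(k)\}$ \textsf{ergodic} if
$V(\Phi(k,k_0)x)\to0$ as $k\to\infty$ for all $x$ and $k_0$. In \cite{LWCS} this
is called strong ergodicity for all initial times. Any sequence drawn from a
finite set of positive row stochastic matrices is ergodic, with a uniform
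exponential rate.

Fix $n$ and $\kappa\ge1$. A class $\cP$ \textsf{tolerates} $\eps\ge0$ if $y^*e$
is globally asymptotically stable for \eqref{eq:sys} whenever the costs satisfy
\eqref{eq:costs}, $b\in[1,1+\eps]^n$, $0<\mu\le1/(\kappa e^Tb)$, and $\{P(k)\}$
is an ergodic sequence in $\cP$. The \textsf{tolerance} $\eps^*(\cP)$ is the
supremum of these $\eps$. By \cite[Section~4]{LWCS}, every class tolerates $0$.

Since $P(k)e=e$, we may translate along $e$, and from now on we take $y^*=0$. By
\eqref{eq:costs}, for any $x,x'\in\R^n$,
\begin{equation}\label{eq:slope}
g(x')-g(x)=c^T(x'-x)\qquad\text{for some }c\in[1,\kappa]^n .
\end{equation}
In particular, for each $x$ we have $g(x)=c^Tx$ with some $c\in[1,\kappa]^n$.
For quadratic costs, $c$ is the constant vector of curvatures. For positive
vectors $b,c$ we put
\[
\chi(b,c)=\frac{V(b)\,\Gamma(c)}{2\,c^Tb}.
\]

\subsection{Facts about averaging}

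On $e^\perp$ define
\[
\|z\|_*=\max_{0<|S|<n}\frac{z[S]}{F(|S|)},\qquad F(j)=\frac{j(n-j)}2 .
\]
This is a norm, because $z[S^c]=-z[S]$. Its unit ball is the centred
permutohedron with unit spacing. The first lemma says that this ball remains
invariant when the agents average values that carry bounded offsets.

\begin{lem}\label{l:perm}
Let $z\in e^\perp$, $c,v\in\R^n$ and $P\in\cD_a$. Then
\[
|c^Tz|\le\tfrac12\Gamma(c)\|z\|_*,\qquad
\|Pz+(P-I)v\|_*\le\max\Big\{\|z\|_*,\ \frac{1-a}{a}V(v)\Big\}.
\]
\end{lem}

\begin{proof}
Number the agents so that $c_1\ge\dots\ge c_n$. Summation by parts gives
\[
c^Tz=\sum_{j=1}^{n-1}(c_j-c_{j+1})\,z[\{1,\dots,j\}]
\le\|z\|_*\sum_{j=1}^{n-1}(c_j-c_{j+1})F(j)=\tfrac12\Gamma(c)\|z\|_* .
\]
The same bound applies to $-z$.

For the second inequality, note that $z'=Pz+(P-I)v$ lies in $e^\perp$. By
scaling, it suffices to show $\|z'\|_*\le1$ when $\|z\|_*\le1$ and
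$(1-a)V(v)\le a$. Write $P=aI+(1-a)Q$ with $Q$ doubly stochastic. By Birkhoff's
theorem $Q$ is a convex combination of permutation matrices. As $z'$ is affine
in $Q$, we may assume that $Q$ is a permutation matrix.

Fix $S$ with $|S|=j$, define $S'$ by $e_{S'}=Q^Te_S$, and let
$r=|S'\setminus S|=|S\setminus S'|$. The bound $z[U]\le F(|U|)$ holds for every
set $U$, including the empty and the full set. Hence
\[
z[S]+z[S']=z[S\cup S']+z[S\cap S']\le F(j+r)+F(j-r)=2F(j)-r^2 .
\]
Also $v[S']-v[S]\le rV(v)$. Therefore
\begin{align*}
z'[S]&=a\big(z[S]+z[S']\big)+(1-2a)z[S']+(1-a)\big(v[S']-v[S]\big)\\
&\le F(j)-ar^2+ar\le F(j),
\end{align*}
since $r$ is an integer.
\end{proof}

For the class $\cB_K$ we use weights $w_1<\dots<w_n$ with $w_{n+1-j}=-w_j$. They
are determined by $w_{(n+1)/2}=0$ for odd $n$, $w_{n/2+1}=1$ for even $n$, and
\begin{equation}\label{eq:w}
w_{j+1}-1=K(w_j+1)\qquad\text{for }(n+1)/2\le j<n .
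\end{equation}
Put $L(x)=\sum_jw_jx_{(j)}$. This is the maximum of $\sum_jw_jx_{\pi(j)}$ over
all permutations $\pi$, and it is a seminorm that vanishes on $E$.

\begin{lem}\label{l:L}
Let $\Omega=(K+1)(K-1)^{-2}K^{(n+1)/2}$. For all $x\in\R^n$ and $P\in\cB_K$,
\[
V(x)\le L(x)\le\Omega\,V(x),\qquad L(Px)+\|Px-x\|_1\le L(x).
\]
\end{lem}

\begin{proof}
We have $L(x)=\sum_{j>(n+1)/2}w_j(x_{(j)}-x_{(n+1-j)})$ and $w_n\ge1$. By
\eqref{eq:w}, the numbers $w_j+\frac{K+1}{K-1}$ with $j\ge(n+1)/2$ form a
geometric progression of ratio $K$. Its last term is
$\frac{K+1}{K-1}K^{(n-1)/2}$ for odd $n$ and $\frac{2\sqrt K}{K-1}K^{(n-1)/2}$
for even $n$. Since $2\sqrt K\le K+1$, the positive weights sum to at most
$\Omega$. This proves the first claim.

For the second claim, first let $x=e_S$ with $|S^c|=j$ and $0<j<n$. Put $y=Px$
and
\[
\alpha=P[S,S^c]=\sum_{i\in S}(1-y_i),\qquad
\alpha'=P[S^c,S]=\sum_{i\notin S}y_i .
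\]
Then $\|y-x\|_1=\alpha+\alpha'$. Since $P_{ii}\ge1/2$, the entries of $y$ are at
least $1/2$ on $S$ and at most $1/2$ on $S^c$. So $y$ can be sorted with $S$ in
positions $j+1,\dots,n$, and $L(x)-L(y)\ge w_{j+1}\alpha-w_j\alpha'$. It remains
to check that
\[
(w_{j+1}-1)\alpha\ge(w_j+1)\alpha' .
\]
For $j>n/2$ this reduces by \eqref{eq:w} to $K\alpha\ge\alpha'$. For $j<n/2$ it
reduces by antisymmetry and \eqref{eq:w} to $K\alpha'\ge\alpha$. For $j=n/2$
both sides vanish.

A general $x$ equals $x_{(1)}e+\sum_{j<n}(x_{(j+1)}-x_{(j)})e_{S_j}$, where
$S_j$ is the set of agents in positions $j+1,\dots,n$. The right side of the
claimed inequality is additive over this decomposition. The left side is a
seminorm in $x$ that vanishes on $E$. The claim follows.
\end{proof}

The last lemma is the source of our periodic examples. Let the costs be
quadratic, so that \eqref{eq:sys} is linear with matrices $P(k)-\mu bc^T$. A
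periodic sequence is \textsf{destabilising} if the product of these matrices
over one period has spectral radius greater than $1$. Exponentially growing
solutions then start arbitrarily close to $0$. Let
\[
\Pi=I-\frac{bc^T}{c^Tb}
\]
be the projection onto $\ker c^T$ along $b$.

\begin{lem}\label{l:real}
Let $g(x)=c^Tx$ and let $\cP$ be $\cD_a$ or $\cB_K$. Let $M_1,M_2$ be finite
products of matrices in $\cP$ with $\rho(\Pi M_2\Pi M_1)>1$. Then, for every
sufficiently small $\mu>0$,
\begin{itemize}
\item[(i)] the factors of $M_1$ and $M_2$, with copies of $I$ inserted, form a
destabilising sequence;
\item[(ii)] there is an ergodic destabilising sequence in $\cP$.
\end{itemize}
If $M_1$ and $M_2$ each have one factor, this holds for every $0<\mu<2/c^Tb$.
\end{lem}

\begin{proof}
Obtain $M_i(\mu)$ from $M_i$ by subtracting $\mu bc^T$ from each factor. By
continuity, $\rho(\Pi M_2(\mu)\Pi M_1(\mu))>1$ for small $\mu$. For single
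factors this holds for all $\mu$, since $\Pi b=0$. Fix such a $\mu<2/c^Tb$. Then
$(I-\mu bc^T)^N\to\Pi$ as $N\to\infty$. Inserting $N$ copies of $I$ after each
of the two blocks, with $N$ large, proves (i).

For (ii), replace every matrix $P$ of this sequence by
$(1-\xi)P+\frac\xi2(I+ee^T/n)$. The new matrices are positive, and they lie in
$\cP$ because $\cP$ is convex. For small $\xi>0$ the spectral radius still
exceeds $1$.
\end{proof}

\section{Consensus under Feedback with Unequal Gains}

We first give two sufficient conditions for stability, then three examples of
instability, and finally compare them.

\subsection{Global Stability Results}

\begin{thm}\label{t:dsst}
Let $\cC\subset(0,\infty)^n$ be a compact set such that, for each $x$,
$g(x)=c^Tx$ for some $c\in\cC$. Suppose that
\[
\chi(b,c)<\frac a{1-a}\quad\text{and}\quad0<\mu\,c^Tb\le1
\qquad\text{for all }c\in\cC .
\]
Then $0$ is globally asymptotically stable for \eqref{eq:sys} under every
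ergodic sequence in $\cD_a$.
\end{thm}

\begin{proof}
Write $x=mb+z$ with $m=e^Tx/e^Tb$ and $z\in e^\perp$. Along a solution choose
$c(k)\in\cC$ with $g(x(k))=c(k)^Tx(k)$, and put $\nu(k)=\mu c(k)^Tb$. By
compactness, $\nu(k)\in[\nu_0,1]$ for some $\nu_0>0$. Since $e^TP(k)=e^T$,
\begin{align}
m(k+1)&=(1-\nu(k))\,m(k)-\mu\,c(k)^Tz(k),\notag\\
z(k+1)&=P(k)z(k)+(P(k)-I)\,m(k)b .\label{eq:z}
\end{align}
Let $\beta=(1-a)V(b)/a$. By hypothesis there is $\alpha>0$ with $\alpha\beta<1$
and $\Gamma(c)\le2\alpha\,c^Tb$ on $\cC$. Lemma~\ref{l:perm} gives
\begin{align}
|m(k+1)|&\le(1-\nu(k))|m(k)|+\nu(k)\,\alpha\|z(k)\|_*,\label{eq:m}\\
\|z(k+1)\|_*&\le\max\{\|z(k)\|_*,\ \beta|m(k)|\}.\notag
\end{align}
So the norm $\max\{|m|,\alpha\|z\|_*\}$ does not increase along solutions. This
proves stability and boundedness.

Let $M=\limsup|m(k)|$ and $Z=\limsup\|z(k)\|_*$. If $q>\alpha Z$, then by
\eqref{eq:m} the positive part of $|m(k)|-q$ eventually contracts by the factor
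$1-\nu_0$ at each step. Hence $M\le\alpha Z$.

Next fix $k_0$ and write $z(k)=\Phi(k,k_0)z(k_0)+\tilde z(k)$. Here $\tilde z$
solves \eqref{eq:z} with the same sequence $m(k)$ and with $\tilde z(k_0)=0$.
The first term stays in $e^\perp$, so it tends to $0$ by ergodicity. By
Lemma~\ref{l:perm} and induction,
$\|\tilde z(k)\|_*\le\beta\sup_{l\ge k_0}|m(l)|$. Letting $k\to\infty$ and then
$k_0\to\infty$ gives $Z\le\beta M$. As $\alpha\beta<1$, we obtain $M=Z=0$.
\end{proof}

\begin{thm}\label{t:cutst}
Let the costs satisfy \eqref{eq:costs}, let $b\in[1,1+\eps]^n$ and
$0<\mu\le1/(\kappa e^Tb)$. If
\[
\eps<\frac{(K-1)^2}{\kappa(K+1)}\;nK^{-(n+1)/2},
\]
then $0$ is globally asymptotically stable for \eqref{eq:sys} under every
ergodic sequence in $\cB_K$.
\end{thm}

\begin{proof}
The hypothesis says that $\kappa\Omega\eps<n$. Let $x'=Px-\mu g(x)b$ with
$P\in\cB_K$. By \eqref{eq:slope},
\[
g(x')=(1-\mu c^Tb)g(x)+c^T(Px-x)
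\]
for some $c\in[1,\kappa]^n$, and $\mu n\le\mu c^Tb\le1$. Together with
Lemma~\ref{l:L} this yields
\begin{align*}
|g(x')|&\le(1-\mu n)|g(x)|+\kappa\|Px-x\|_1,\\
L(x')&\le L(x)-\|Px-x\|_1+\mu\Omega\eps|g(x)| .
\end{align*}
Thus $W=\kappa L+|g|$ satisfies
$W(x')\le W(x)-\mu(n-\kappa\Omega\eps)|g(x)|$.

If $g(x)=c^Tx$ with $c\in[1,\kappa]^n$, then $g(x)/c^Te$ lies between $x_{(1)}$
and $x_{(n)}$. Hence
\begin{equation}\label{eq:norm}
\|x\|_\infty\le V(x)+|g(x)|/n\le W(x).
\end{equation}
Also $W$ is continuous and $W(0)=0$. So the origin is stable, and
$\sum_k|g(x(k))|<\infty$ along every solution. Row stochastic matrices do not
increase $V$, and therefore
\[
V(x(k))\le V\big(\Phi(k,k_0)x(k_0)\big)+\mu V(b)\sum_{l\ge k_0}|g(x(l))| .
\]
Letting $k\to\infty$ and then $k_0\to\infty$ gives $V(x(k))\to0$. By
\eqref{eq:norm}, $x(k)\to0$.
\end{proof}

\subsection{Instability Results}

On the class considered in \cite{LWCS}, equality of the gains is necessary.

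\begin{thm}\label{t:row}
Let $n\ge3$, $b\notin E$ and $\mu>0$. There is a finite set of positive row
stochastic matrices with the following property. For all costs satisfying
\eqref{eq:costs} and all $x(0)\notin E$, some sequence from this set makes
$V(x(k))$ grow exponentially.
\end{thm}

\begin{proof}
Choose $\xi\in(0,1)$ with $\lambda:=(1-\xi)(1+\mu V(b)/2)>1$. The set consists
of the matrices $(1-\xi)D+\xi ee^T/n$, where $D$ is row stochastic with entries
in $\{0,1\}$. Take distinct agents $i,j,l$ with $b_i-b_j=V(b)$.

Given the state $x$, choose rows $i$ and $j$ of $D$ so that $(Dx)_i=x_{(n)}$ and
$(Dx)_j=x_{(1)}$ if $g(x)\le0$, and the other way round if $g(x)>0$. The next
state $x'$ then satisfies
\[
V(x')\ge|x_i'-x_j'|=(1-\xi)V(x)+\mu V(b)|g(x)| .
\]
Fix all remaining rows except row $l$ arbitrarily. The two choices
$(Dx)_l=x_{(n)}$ and $(Dx)_l=x_{(1)}$ give states that differ only in entry $l$,
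by $(1-\xi)V(x)$. By \eqref{eq:costs}, one of them has
$|g(x')|\ge(1-\xi)V(x)/2$, and we take that one.

With $V_k=V(x(k))$ it follows that
\[
V_{k+2}\ge(1-\xi)\Big(V_{k+1}+\frac{\mu V(b)}2V_k\Big)
\ge\lambda\min\{V_k,V_{k+1}\}.
\]
Hence $\min\{V_{k+2},V_{k+3}\}\ge\lambda\min\{V_k,V_{k+1}\}$. Since $V_0>0$ and
$V_1\ge(1-\xi)V_0$, the growth is exponential.
\end{proof}

Next we show that the constant in Theorem~\ref{t:dsst} cannot be improved for
any $n$. A \textsf{two-class system} has quadratic costs and two nonempty
classes $A=\{1,\dots,s\}$ and $B=\{s+1,\dots,n\}$, with $t=n-s$. Agents in $A$
have gain $b_A$ and curvature $c_A$, agents in $B$ have gain $b_B$ and curvature
$c_B$, and we require $b_A>b_B$ and $c_A<c_B$. In this case
\begin{equation}\label{eq:chi}
\chi=\chi(b,c)=\frac{st\,(b_A-b_B)(c_B-c_A)}{2\,(s\,b_Ac_A+t\,b_Bc_B)} .
\end{equation}
The symmetric exchange of weight $\eta$ between agents $i$ and $j$ is
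\[
X_{ij}(\eta)=I-\eta(e_i-e_j)(e_i-e_j)^T .
\]
It belongs to $\cD_a$ for $0\le\eta\le1-a$.

\begin{thm}\label{t:two}
Consider a two-class system.
\begin{itemize}
\item[(i)] If $\chi<a/(1-a)$, then $0$ is globally asymptotically stable for
every $0<\mu\le1/c^Tb$ and every ergodic sequence in $\cD_a$.
\item[(ii)] If $\chi>a/(1-a)$, then for every sufficiently small $\mu>0$ there
is an ergodic destabilising sequence in $\cD_a$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) is Theorem~\ref{t:dsst} with $\cC=\{c\}$. For (ii) we construct a
closed orbit and then perturb it.

Let $z^+$ assign the values $\frac{n-1}2,\frac{n-3}2,\dots,-\frac{n-1}2$ to the
agents $1,\dots,n$ in this order. Let $z^-$ assign the same values to
$s+1,\dots,n,1,\dots,s$. Then $z^\pm\in e^\perp$ and $z^\pm[A]=\pm st/2$, so
$c^Tz^\pm=\mp(c_B-c_A)st/2$. Put
\[
m=\frac{(c_B-c_A)st}{2c^Tb},\qquad x^\pm=z^\pm\pm mb .
\]
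Then $c^Tx^\pm=0$, so that $\Pi z^\pm=x^\pm$. Moreover $m(b_A-b_B)=\chi$.

We pass from $z^+$ to $z^-$ by interchanging adjacent values. First agent $s$
descends past all of $B$, then agent $s-1$, and so on. Each pair
$(i,j)\in A\times B$ is interchanged once, at a moment when $z_i=z_j+1$. In the
state $x=z+mb$ we then have $x_i-x_j=1+\chi$. With $\eta=1/(1+\chi)$, the matrix
$X_{ij}(\eta)$ transfers exactly one unit from $i$ to $j$, and so performs the
interchange. The hypothesis gives $0<\eta<1-a$. The product $M_1$ of these $st$
exchanges satisfies $M_1x^+=z^-+mb$, and hence $\Pi M_1x^+=x^-$.

Now undo the interchanges in reverse order, in the states $x=z-mb$. When the
pair $(i,j)$ is treated, $z_j=z_i+1$ and $x_j-x_i=1+\chi$. So $X_{ij}(\eta)$
adds $e_i-e_j$ to the state. These exchanges take $x^-$ to $z^+-mb$, whose
projection is $x^+$.

The vectors $e_i-e_j$ with $(i,j)\in A\times B$ span $e^\perp$, so we can write
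$z^+=\sum\tau_{ij}(e_i-e_j)$. For $\lambda>1$, modify the return sweep so that
the exchange $(i,j)$ transfers $1+(\lambda-1)\tau_{ij}$ units. The weight needed
is this amount divided by the current difference $x_j-x_i$. It tends to $\eta$
as $\lambda\to1$, and so lies in $(0,1-a)$ for $\lambda$ close to $1$. The
product $M_2$ of the modified exchanges satisfies $M_2x^-=\lambda z^+-mb$.
Therefore $\Pi M_2\Pi M_1x^+=\lambda x^+$. As $x^+\ne0$, Lemma~\ref{l:real}
applies.
\end{proof}

For cut-balanced networks, identical costs and two agents with a different gain
are enough. The matrices constructed in the proof are supported on undirected
paths.

\begin{thm}\label{t:cutunst}
Let $n\ge5$, $K>1$, $h=\lfloor(n-1)/2\rfloor$ and $g(x)=e^Tx$. Let two agents
have gain $1+\eps$ and the others gain $1$, where $\eps>0$ and
\[
\frac{\eps}{n+2\eps}>\frac{4K-2}{(K-1)K^{h-1}} .
\]
Then for every $0<\mu<2/e^Tb$ there is an ergodic destabilising sequence in
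$\cB_K$.
\end{thm}

\begin{proof}
Label $2h+1$ agents $-h,\dots,h$, so that the gain $1+\eps$ belongs to agents
$h$ and $1-h$. For even $n$ there is one further agent, which we leave isolated.
Put $\varphi(u)=(u-1)u^{h-1}$. By hypothesis there is $\sigma\in(0,\varphi(K))$
with
\[
\Delta:=1+\frac{\sigma\eps}{2(n+2\eps)}\ge2K .
\]
Since $\varphi$ increases continuously from $\varphi(1)=0$, we can choose
$1<K_2<K_1<K$ with $\varphi(K_1)-\varphi(K_2)=\sigma$.

\emph{The states.} Let $H$ be large. Define $p\in e^\perp$ by $p_j=Hj$ for
$|j|<h$ and $p_{\pm h}=\pm H(h-1)$, with entry $0$ at an isolated agent. Put
\[
r=\sigma e_0+(e_{h-1}-e_h)+(e_{-h}-e_{1-h}),\qquad x^\pm=p\mp\tfrac12\Pi r .
\]
Here $\Pi r=r-\sigma b/(n+2\eps)$, and $x^\pm\in e^\perp$. It follows that
\[
x^\pm_h-x^\pm_{h-1}=x^\pm_{1-h}-x^\pm_{-h}=\pm\Delta .
\]
For large $H$, the entries $x^+_j$ increase with $j$. The order of $x^-$ is the
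same, except that both end pairs are interchanged. In both orders the two end
gaps equal $\Delta$, and all other gaps equal $H+O(1)$ as $H\to\infty$.

\emph{The matrices.} Join consecutive agents in the order of $x^+$. We say that
agent $i$ moves by $d$ towards its neighbour $j$ if the entry $(i,j)$ of the
matrix is $d/|x^+_i-x^+_j|$. Number the edges of the upper half $l=1,\dots,h$,
starting from the top. On edge $1$, the outer agent moves by $1$ and the inner
agent by $K_1$. On edge $l\ge2$, the outer agent moves by $(K_1-1)K_1^{l-2}$ and
the inner agent by $(K_1-1)K_1^{l-1}$. The net effect is $-1$ on the top agent,
$+1$ on the second, $+\varphi(K_1)$ on agent $0$, and zero on the agents in
between.

Use the mirror image of this rule on the lower half, with $K_2$ in place of
$K_1$. Choose the diagonal so that all row sums are $1$. The resulting matrix
$M_1$ satisfies $M_1x^+=x^++r$. The same construction at $x^-$, in the order of
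$x^-$ and with $K_1$ and $K_2$ exchanged, gives a matrix $M_2'$ with
$M_2'x^-=x^--r$.

In both matrices, the two weights on each edge have ratio $K_1^{\pm1}$ or
$K_2^{\pm1}$, which lies strictly between $1/K$ and $K$. The off-diagonal
entries of each row sum to at most $K_1/\Delta+O(1/H)$, which is less than $1/2$
for large $H$. Thus $M_1,M_2'\in\cB_K$, and
\[
\Pi M_1x^+=x^++\Pi r=x^-,\qquad\Pi M_2'x^-=x^--\Pi r=x^+ .
\]

\emph{Growth.} Let $v=x^+-\alpha b$, with $\alpha$ chosen so that $v$ vanishes
at the isolated agent, and $\alpha=0$ if there is none. Every other agent has a
positive weight in $M_2'$ on a neighbour whose value in $x^-$ differs from its
own. Changing that weight and the diagonal entry by $O(\lambda-1)$, we obtain a
matrix $M_2$ with row sums $1$ and $M_2x^-=M_2'x^-+(\lambda-1)v$. The
inequalities above are strict, so $M_2\in\cB_K$ for $\lambda>1$ close to $1$.
Since $\Pi v=x^+$, we get $\Pi M_2\Pi M_1x^+=\lambda x^+$. Lemma~\ref{l:real}
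applies, with single factors.
\end{proof}

\subsection{Tolerance of the Three Classes}

\begin{thm}\label{t:main}
\begin{itemize}
\item[(i)] For $n\ge3$ and $\kappa\ge1$, $\eps^*(\cR)=0$.
\item[(ii)] For fixed $K>1$ and $\kappa\ge1$,
$\eps^*(\cB_K)=\Theta(nK^{-n/2})$ as $n\to\infty$.
\item[(iii)] For fixed $a\in(0,1/2]$ and $\kappa>1$,
\[
\eps^*(\cD_a)=\frac{2a}{1-a}\cdot\frac{\sqrt\kappa+1}{\sqrt\kappa-1}
\cdot\frac1n+O(n^{-2}).
\]
The leading term is a lower bound for every $n\ge2$.
\end{itemize}
\end{thm}

\begin{proof}
Part (i) follows from Theorem~\ref{t:row}. Part (ii) follows from
Theorems~\ref{t:cutst} and~\ref{t:cutunst}, since $h-1\ge n/2-2$.

For (iii), put $\delta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. The function
$\Gamma(c)/e^Tc$ has convex sublevel sets, so its maximum on $[1,\kappa]^n$ is
attained at a vertex. It vanishes at $e$ and $\kappa e$. At a vertex with
$s\ge1$ entries $1$ and $t=n-s\ge1$ entries $\kappa$, the Cauchy--Schwarz
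inequality gives
\begin{equation}\label{eq:cs}
\frac{\Gamma(c)}{e^Tc}=\frac{\kappa-1}{1/t+\kappa/s}
\le\frac{(\kappa-1)n}{(1+\sqrt\kappa)^2}=\delta n .
\end{equation}
If $b\in[1,1+\eps]^n$, then $V(b)\le\eps$ and $c^Tb\ge e^Tc$. So
$\chi(b,c)\le\eps\delta n/2$ for all $c\in[1,\kappa]^n$, and
Theorem~\ref{t:dsst} gives the lower bound.

For the upper bound take $t=\lfloor n/(1+\sqrt\kappa)\rfloor$. The left side of
\eqref{eq:cs} is then $\delta n+O(1)$. Consider the two-class system with
$(b_A,c_A)=(1+\eps,1)$ and $(b_B,c_B)=(1,\kappa)$. Since
$c^Tb\le(1+\eps)e^Tc$,
\[
\chi\ge\frac{\eps}{2(1+\eps)}\big(\delta n+O(1)\big).
\]
This exceeds $a/(1-a)$ for $\eps=\frac{2a}{(1-a)\delta n}+Cn^{-2}$, if
$C=C(a,\kappa)$ and $n$ are large enough. By Theorem~\ref{t:two}(ii), this
$\eps$ is not tolerated.
\end{proof}

\section{Unequal Gains in a Speed Advisory System}

In the speed advisory system of \cite[Section~4]{LWCS}, $x_i$ is the speed
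recommended to vehicle $i$. Each vehicle gives a weight $\eta_j$ to each of its
current neighbours $j$. The examples above use weights tuned to the orbit. We
now give two examples within the weight rule of that application, with one
common weight $\eta_j=\eta$.

The first shows that the threshold $\chi=1$ of Theorem~\ref{t:two} for $a=1/2$
is already attained when only the order of the meetings can be chosen.

\begin{prop}\label{p:meet}
Consider a two-class system and fix $\eta\in(0,1/2]$. Let each $P(k)$ be $I$ or
one of the matrices $X_{ij}(\eta)$. If $\chi<1$, then $0$ is globally
asymptotically stable for all $0<\mu\le1/c^Tb$ and all ergodic sequences of this
form. If $\chi>1$, then for every sufficiently small $\mu>0$ some ergodic
sequence of this form is destabilising.
\end{prop}

\begin{proof}
The first claim is Theorem~\ref{t:two}(i) with $a=1/2$. Suppose that $\chi>1$.
Let $M_1$ and $M_2$ be the two sweeps in the proof of Theorem~\ref{t:two}, with
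every weight replaced by $1/2$. Take $x\ne0$ with $c^Tx=0$ and
$x_1\ge\dots\ge x_n$. Then $\Gamma(x)>0$.

Each factor of $M_1$ averages an agent of $A$ with the agent of $B$ directly
below it in the list. Their values become equal, so the list stays sorted when
they change places. If the amount transferred is $\tau\ge0$, then $\Gamma$ falls
by $2\tau$ and $c^Tx$ rises by $(c_B-c_A)\tau$. Let $T$ be the total amount
transferred.

The projection $\Pi$ then subtracts $ub$, where $u=(c_B-c_A)T/c^Tb$. The agents
of $A$ are now at the bottom, and they move down further than those of $B$. So
the order is kept, and $\Gamma$ rises by $st\,u(b_A-b_B)=2\chi T$. Altogether,
\[
\Gamma(\Pi M_1x)=\Gamma(x)+2(\chi-1)T .
\]
The mean over $A$ minus the mean over $B$ is at least $V(x)/n$ before the sweep
and at most $0$ after it. It changes by $T(1/s+1/t)\le2T$. Hence
$T\ge V(x)/(2n)\ge\Gamma(x)/n^3$, and $\Gamma$ grows by a factor of at least
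$1+2(\chi-1)/n^3$.

In the return sweep the transfers go from $B$ to $A$, so $u\le0$. The agents of
$A$ end at the top and are raised further by $\Pi$. The same estimate therefore
holds, and the resulting vector is again sorted as $x$ was. Iterating gives
$\rho(\Pi M_2\Pi M_1)>1$.

Since $X_{ij}(\eta)^N\to X_{ij}(1/2)$, this inequality persists when each factor
is replaced by a high power of $X_{ij}(\eta)$. Now apply Lemma~\ref{l:real}(i).
The product of the matrices $P(k)$ over one period has positive diagonal and
positive entries between $A$ and $B$ in both directions. Its square is positive,
so the sequence is ergodic.
\end{proof}

As an illustration, suppose that each vehicle scales the broadcast by its own
curvature, $b_i=1/c_i$. For two classes of equal size and $c_B/c_A=\kappa$,
equation \eqref{eq:chi} becomes
\[
\chi=\frac{n(\kappa-1)^2}{8\kappa}.
\]
The fleet in \cite{LWCS} has two classes of ten vehicles. With quadratic costs,
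a fleet of that size crosses the threshold at $\kappa\approx1.86$. A fleet of
$1000$ vehicles crosses it at $\kappa\approx1.09$.

The second example needs no switching and covers every step size. The vehicles
form a ring, and each listens to the one ahead.

\begin{prop}\label{p:ring}
Let $n\ge3$, $\theta=\pi/n$, $\kappa>1$, $\mu>0$ and $\eta\in(0,1/2]$. With
indices modulo $n$, let
\[
(Px)_j=(1-\eta)x_j+\eta x_{j+1},\qquad
c_j=\frac{\kappa+1}2+\frac{\kappa-1}2\cos2j\theta .
\]
There is $b\in\R^n$ with $e^Tb=n$, $\rho(P-\mu bc^T)>1$ and
\begin{equation}\label{eq:ring}
\|b-e\|_\infty\le\frac8{(\kappa-1)(2-\tan\theta)}
\Big((\kappa+1)\tan\theta+\frac{4\eta\sin^2\theta}{\mu n}\Big).
\end{equation}
\end{prop}

\begin{proof}
The vector $u$ with $u_j=\exp(2\mathrm ij\theta)$ satisfies $Pu=\zeta u$, where
$\zeta=1-\eta+\eta\exp(2\mathrm i\theta)$. Also $c^Te=n(\kappa+1)/2$ and
$c^Tu=c^T\bar u=n(\kappa-1)/4$. Let $\lambda=1+\mathrm i\eta\sin2\theta$. Then
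$|\lambda|>1$ and
\[
|\lambda-\zeta|=2\eta\sin^2\theta,\qquad
\frac{|\lambda-\zeta|}{|\lambda-1|}=\tan\theta,\qquad
\frac{|\lambda-\zeta|}{|\lambda-\bar\zeta|}\le\frac{\tan\theta}2<1 .
\]
We look for $b=e+\operatorname{Re}(\gamma u)$ with $\gamma\in\mathbb C$. The
number $\lambda$ is an eigenvalue of $P-\mu bc^T$ if
$1+\mu c^T(\lambda I-P)^{-1}b=0$. This equation is equivalent to
\[
\gamma+\frac{\lambda-\zeta}{\lambda-\bar\zeta}\,\bar\gamma
=-\frac{8(\lambda-\zeta)}{\kappa-1}
\Big(\frac{\kappa+1}{2(\lambda-1)}+\frac1{\mu n}\Big).
\]
The left side is real-linear in $\gamma$ and has modulus at least
$(1-\frac12\tan\theta)|\gamma|$. So a solution exists, and $|\gamma|$ is at most
the right side of \eqref{eq:ring}.
\end{proof}

Fix $\kappa>1$. For any $\mu$, the choice $\eta=\min\{1/2,\mu n\}$ makes the
bound \eqref{eq:ring} at most $4\pi\frac{\kappa+1}{\kappa-1}n^{-1}+O(n^{-2})$,
uniformly in $\mu$. In particular, the gains are positive for large $n$. So no
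choice of step size improves the order $1/n$ in Theorem~\ref{t:main}(iii).

\begin{rem}
In Theorems~\ref{t:row}--\ref{t:cutunst} the network is chosen after the step
size, as is appropriate for testing a guarantee that holds on all ergodic
networks. These theorems do not exclude stabilisation by a step size adapted to
a known mixing rate. Proposition~\ref{p:ring} shows that this can be expensive.
Take the ring with $\eta=1/2$, and fix $\kappa>1$ and $\eps\in(0,1)$. For large
$n$, stability for all gains with $\|b-e\|_\infty\le\eps$ requires
$\mu=O(n^{-3})$. With equal gains, every $0<\mu<2/(\kappa n)$ is allowed.
\end{rem}

\section{Conclusion}

The assumption of a common gain in \cite{LWCS} cannot be relaxed on general row
stochastic networks with at least three agents. With self-weights bounded below
as above, it can be relaxed by an amount of order $nK^{-n/2}$ on cut-balanced
networks. On doubly stochastic networks with $\kappa>1$ the amount is of order
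$1/n$, and we have found the leading constant. We have not determined the
leading constant for $\cB_K$, or the best constant for $\cD_a$ at one prescribed
step size.

\end{document}
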